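# Optimal Test Sample Complexity of Probably Almost Discriminative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case test sample complexity of PAD (Probably Almost Discriminative)-learning for stochastic rules with finite partitioning. The task is to decide, with error probabilities $\delta_1$ and $\delta_2$, whether examples come from a known rule $P^*$ or from an unknown rule $\tilde P$ at Kullback-Leibler divergence more than $\varepsilon$ from it. The distribution of instances is unknown.

We give an MDL (Minimum Description Length) discrimination algorithm whose codes are centered at $P^*$. Suppose that $\tilde P$ has $k$ parameters, that its partition has code-length $\ell$, and that $P^*\ge1/\gamma$. With $L=\ell+\ln\frac{10}{\delta_1\delta_2}$, the algorithm needs

$$O\left(\frac L\varepsilon+\frac{\ln\gamma}{\varepsilon}\ln\frac2{\delta_2}+\min\left\{\frac{k^{3/4}L^{1/4}}{\varepsilon},\frac{k^{2/3}L^{1/3}}{\varepsilon^{4/3}}\right\}\right)$$

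examples. We prove a lower bound that matches this in all parameters simultaneously, up to an absolute constant. The coefficient of $(\ell+\ln\frac1{\delta_1})/\varepsilon$ can be taken arbitrarily close to 1, which is also optimal.

**Keywords:** Universal hypothesis testing, stochastic rule, PAD-learning, MDL principle, minimax lower bound

## 1. Introduction

### 1.1. Basic problem

A stochastic rule is a conditional distribution $P(Y\mid\mathbf X)$ of a label $Y\in\{0,1\}$ given an instance $\mathbf X$. In the PAD-learning model of Yamanishi (1995), instances are drawn from an unknown distribution. They are labeled either by a known rule $P^*$ or by an unknown member $\tilde P$ of a class $\mathcal C$, and a discrimination algorithm must say which is the case.

Suppose that $\tilde P$ is constant on each of $k$ cells of a partition with code-length $\ell$. Theorem 3 of (Yamanishi, 1995) shows that a test based on a two-part code succeeds with

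$$O\left(\frac1\varepsilon\ln\frac1{\delta_1}+\frac{(\ln\tilde\gamma\gamma)^2}{\varepsilon^2}\ln\frac1{\delta_2}+\frac k\varepsilon\ln\frac k\varepsilon+\frac\ell\varepsilon\right)\tag{1}$$

examples, provided that $P^*\ge1/\gamma$ and $\tilde P\ge1/\tilde\gamma$. That paper asks whether $\varepsilon^{-2}$ can be reduced to $\varepsilon^{-1}$, and what lower bounds hold.

### 1.2. Purposes of this paper

Our first purpose is to replace (1) with an optimal bound, for an arbitrary null rule and without any positivity assumption on $\tilde P$. This requires a different code. Our second purpose is to prove the matching lower bound.

### 1.3. Related work

Arguments based on the Hellinger affinity (Le Cam, 1973, Birgé, 1983, Barron & Cover, 1991) give sample sizes proportional to $1/\varepsilon$ and at least linear in $k$. We therefore regard the mere removal of $\varepsilon^{-2}$ as essentially known. The usual conversion from Hellinger distance to Kullback-Leibler divergence multiplies the whole of such a bound by $\ln\gamma$. For Gaussian regression with a fixed design, Baraud, Huet and Laurent (2003) obtained tests that adapt to a collection of models and depend sublinearly on dimension.

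The closest results concern testing of discrete distributions. Testing equality of two distributions on $k$ points against squared Hellinger distance $\varepsilon$, with constant error probability, takes $\Theta(\min\{k^{3/4}/\varepsilon,k^{2/3}/\varepsilon^{4/3}\})$ samples (Diakonikolas & Kane, 2016, Daskalakis, Kamath & Wright, 2018). The exponents of $k$ in our bound come from this work. Seyfried, Sen and Tomamichel (2025) obtained the corresponding rate for mutual information, up to logarithmic factors and with constant error probability. For total variation distance $\varepsilon$ and error probability $e^{-L}$, Diakonikolas et al. (2021) obtained the optimal rate $k^{2/3}L^{1/3}/\varepsilon^{4/3}+(\sqrt{kL}+L)/\varepsilon^2$.

These problems are close to the special case of ours with one known partition and a constant null rule. Here the partition is unknown, $P^*$ may vary arbitrarily inside its cells, and likelihood ratios may be very large. To our knowledge, no optimal bound was known in this setting. In particular, we show that $\ln\gamma$ multiplies $\ln(2/\delta_2)$ and no other term.

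We borrow several ideas. One of our codes is a tempered form of the normalized maximum likelihood code (Shtarkov, 1987). The other uses the standard device of multiplying statistics from two independent half-samples. Sublemma 7 is a quantitative form of an averaging inequality used by Turner, Ly and Grünwald (2021). An auxiliary test that controls the bias of an entropy-type statistic also appears in (Canonne et al., 2026). Our lower bound hides light cells among heavy ones, as in (Diakonikolas & Kane, 2016).

### 1.4. Summary of results

Define

$$\Psi(k,L)=\min\left\{\frac{k^{3/4}L^{1/4}}{\varepsilon},\ \frac{k^{2/3}L^{1/3}}{\varepsilon^{4/3}}\right\},\qquad
\Phi(k,L)=\frac L\varepsilon+\frac{\ln\gamma}\varepsilon\ln\frac2{\delta_2}+\Psi(k,L).\tag{2}$$

Theorem 4 shows that $O(\Phi(k,L))$ examples suffice, where $L=\ell+\ln\frac{10}{\delta_1\delta_2}$. The algorithm is deterministic, and its only numerical input is $\delta_1$.

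The main step is a comparison with the likelihood ratio test that knows $\tilde P$. Outside an event of small probability, our algorithm rejects $P^*$ whenever the true log-likelihood ratio of the $m$ examples exceeds

$$\ell+\ln(1/\delta_1)+O\big((k^2\min\{k,m\}L)^{1/4}\big).$$

Theorem 12 shows that $\Omega(\Phi(k,L))$ examples are necessary for stochastic decision stumps. Proposition 11 shows that the original two-part code cannot attain this rate.

### 1.5. Organization of paper

Section 2 states the model. Section 3 constructs the codes. Section 4 proves the upper bounds and compares the two algorithms. Section 5 proves the lower bounds. Section 6 lists open questions.

## 2. PAD-learning model

Logarithms are natural. Let $\mathcal X$ be a measurable domain with an unknown distribution $Q$. A test sequence $D^m=(\mathbf X_1,Y_1)\cdots(\mathbf X_m,Y_m)$ is drawn independently from $QP^*$ or from $Q\tilde P$. We write $\mathbf X^m$ for its instances and $Y^m$ for its labels. The distance between the rules is

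$$d(\tilde P,P^*)=E_{Q\tilde P}\left[\ln\frac{\tilde P(Y\mid\mathbf X)}{P^*(Y\mid\mathbf X)}\right].$$

For $\gamma\ge2$, let $\mathcal C_\gamma$ be the set of all rules with $P(Y\mid\mathbf X)\ge1/\gamma$ everywhere.

A discrimination algorithm outputs $+1$ to accept $P^*$ and $-1$ to reject it. Its *Type 1 error probability* is the probability of $-1$ under $QP^*$. Its *Type 2 error probability* is the probability of $+1$ under $Q\tilde P$.

**Definition 1** (*Test Sample Complexity*). An algorithm *succeeds for $\mathcal C$ at sample size $m$* if, for every $Q$ and every $P^*\in\mathcal C_\gamma$, its Type 1 error probability is at most $\delta_1$, and its Type 2 error probability is at most $\delta_2$ for every $\tilde P\in\mathcal C$ with $d(\tilde P,P^*)>\varepsilon$. The *test sample complexity* $m_0$ is the least $m$ at which some algorithm succeeds.

Success at one sample size gives success at all larger sizes, since examples can be ignored.

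## 3. Preliminaries

Let $\mathcal M$ be a finite set of *models*. A model $M$ is a partition of $\mathcal X$ into measurable cells $S_1,\dots,S_k$, where $k$ depends on $M$. It has a code-length $\ell(M)\ge0$, and $\sum_Me^{-\ell(M)}\le1$. A *stochastic rule with finite partitioning* consists of a model and parameters $\theta_j\in[0,1]$, with $P(1\mid\mathbf X)=\theta_j$ on $S_j$.

For $a\in[0,1]$, write $a(1)=a$ and $a(0)=1-a$. Put

$$\mathrm{kl}(a,b)=\sum_ya(y)\ln\frac{a(y)}{b(y)},\qquad h(a,b)^2=\frac12\sum_y\left(\sqrt{a(y)}-\sqrt{b(y)}\right)^2\le1.$$

**Lemma 2.** *Let $N$ be binomial with parameters $(\nu,a)$. Put $G=\nu\,\mathrm{kl}(N/\nu,a)$ and $g_\nu(a)=E[G]$. Then:*

1. *$0\le g_\nu(a)\le1$, and $E[e^{tG}]\le2/(1-t)$ for $0\le t<1$.*
2. *For $0\le t\le1/2$, $\ \ln E[e^{tG}]\le tg_\nu(a)+4t^2$ and $\ln E[e^{-tG}]\le-tg_\nu(a)+2t^2$.*
3. *$|g_\nu(a)-g_\nu(b)|\le7\min\{1,\sqrt\nu\,h(a,b)\}$ for all $b\in[0,1]$.*

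**Proof.** If $a\in\{0,1\}$, then $G=0$. Otherwise, $\mathrm{kl}(x,a)\le(x-a)^2/(a(1-a))$ gives $g_\nu\le1$. Chernoff's bound gives $\Pr[G>x]\le2e^{-x}$. Integrating this tail yields

$$E[G^2]\le4,\qquad E[e^{tG}]\le\frac{1+t}{1-t},\qquad E[e^{tG}-1-tG]\le\frac{2t^2}{1-t}.$$

Together with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, these prove parts 1 and 2.

For part 3, note that $g_\nu$ is continuous on $[0,1]$. For $0<a<1$, let $\xi=(N-\nu a)/(a(1-a))$ be the score. Since $\partial G/\partial a=-\xi$ has mean zero,

$$|g_\nu'(a)|=|E[G\xi]|\le2\sqrt{\nu/(a(1-a))}.$$

Write $a=\sin^2\alpha$ and $b=\sin^2\beta$ with $\alpha,\beta\in[0,\pi/2]$. Integration gives $|g_\nu(a)-g_\nu(b)|\le4\sqrt\nu|\alpha-\beta|$. Finally, $h(a,b)=\sqrt2\sin(|\alpha-\beta|/2)\ge\frac2\pi|\alpha-\beta|$. □

We now construct two distributions on label sequences, which we call codes. Fix $P^*\in\mathcal C_\gamma$, a model $M$ with $k$ cells, and $\mathbf X^m$. Let $T_j=\{i:\mathbf X_i\in S_j\}$ and $m_j=|T_j|$. Unless stated otherwise, $j$ ranges over the occupied cells, of which there are at most

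$$K=\min\{k,m\}.$$

Put

$$p_i=P^*(1\mid\mathbf X_i),\qquad\bar p_j=\frac1{m_j}\sum_{i\in T_j}p_i,\qquad\hat p_j=\frac1{m_j}\sum_{i\in T_j}Y_i.$$

Let $\bar P$ be the distribution under which the labels are independent and those in $T_j$ have mean $\bar p_j$. We omit the argument $(Y^m\mid\mathbf X^m)$ from likelihoods.

For $0<t<1$, the *tilted code* is

$$W_t^{\rm til}=\bar P\prod_j\frac{\exp(t\,m_j\mathrm{kl}(\hat p_j,\bar p_j))}{z_j(t)},$$

where $z_j(t)$ is the expectation of the numerator under $\bar P$.

For the second code, consider a cell with $m_j\ge2$. Choose a label $y$ with $p=\bar p_j(y)\le1/2$, taking $y=1$ in a tie, and put $s=\lfloor m_j/2\rfloor$. Let $I_j$ indicate that $y$ occurs more than $sp$ times among the first $s$ examples of the cell. Define $I_j'$ in the same way from the next $s$ examples. Let $f_j$ be their common mean under $\bar P$. The *agreement code* is

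$$W_t^{\rm agr}=\bar P\prod_{j:m_j\ge2}\left(1+\frac{F_j}4\right),\qquad F_j=\frac{t}{f_j+t}(I_j-f_j)(I_j'-f_j).$$

This is a probability distribution, because $|F_j|\le1$ and the $F_j$ are independent with mean zero under $\bar P$.

## 4. Sample complexity bounds for PAD-learning: Upper bounds

### 4.1. Sample size bounds for the centered MDL algorithm

**Definition 3** (*Centered MDL Discrimination Algorithm*). For each model $M$ and integer $r\ge1$, put $t_r=\frac12\min\{1,\sqrt{r/K}\}$ and

$$\mathcal W(M,r)=\{W^{\rm til}_{t_r},\ W^{\rm agr}_{t_r},\ W^{\rm til}_{1-e^{-r}}\}.$$

Define the description length

$$\mathrm{DL}=\min_{M\in\mathcal M}\ \min_{r\ge1}\ \min_{W\in\mathcal W(M,r)}\{-\ln W+\ell(M)+2r\}.$$

The algorithm *with level $\delta_1$* outputs $-1$ if $-\ln P^*-\mathrm{DL}\ge\ln(1/\delta_1)$, and $+1$ otherwise.

Only $r\le\frac12\ln(1/P^*)\le\frac m2\ln\gamma$ can cause rejection. The number of real operations is therefore polynomial in $m$, $\ln\gamma$ and $|\mathcal M|$.

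**Theorem 4.** *There is an absolute constant $C$ with the following properties. Let $\mathcal C$ be any class of stochastic rules with finite partitioning, and let $\gamma\ge2$, $\varepsilon>0$ and $0<\delta_1,\delta_2<1$.*

(A) *Hypothesis-Dependent Sample Size Bound. Let $Q$ be arbitrary and $P^*\in\mathcal C_\gamma$. The algorithm with level $\delta_1$ has Type 1 error probability at most $\delta_1$ at every sample size. Let $\tilde P\in\mathcal C$ have a model $\tilde M$ with $k$ cells, and suppose that $d(\tilde P,P^*)>\varepsilon$. Put $L=\ell(\tilde M)+\ln\frac{10}{\delta_1\delta_2}$. Then the Type 2 error probability is at most $\delta_2$ whenever, for some $0<\eta\le1$,*

$$m\ge\frac{1+\eta}\varepsilon\left(\ell(\tilde M)+\ln\frac1{\delta_1}\right)+\frac C\eta\left(\frac{\ln\gamma}\varepsilon\ln\frac2{\delta_2}+\Psi(k,L)\right).\tag{3}$$

*In particular, $m\ge C\,\Phi(k,L)$ suffices.*

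(B) *Worst-Case Sample Size Bound. Let $\mu$ be the largest number of cells of a model. Then*

$$m_0\le\left\lceil4C\,\Phi\left(\mu,\ \ln\frac{10|\mathcal M|}{\delta_1\delta_2}\right)\right\rceil.$$

*This bound is attained by an algorithm whose only inputs are $P^*,\mathcal C,D^m$ and $\varepsilon$, as in the original model.*

The idea of the proof is as follows. The tilted code gains a fraction of the true log-likelihood ratio, less a bias. Lemma 2 bounds this bias by a sum of Hellinger distances over the cells. If that sum is large, then the cells visited at least twice contain enough evidence for the agreement code to reject $P^*$.

**Proof of (A).** We begin with Type 1 error. For every $\mathbf X^m$,

$$\sum_{Y^m}e^{-\mathrm{DL}}\le3\sum_Me^{-\ell(M)}\sum_{r\ge1}e^{-2r}\le1.$$

Rejection means $P^*\le\delta_1e^{-\mathrm{DL}}$. Summing over the rejected label sequences gives probability at most $\delta_1$.

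For Type 2 error, all probabilities refer to $Q\tilde P$. Put

$$U=\ln\frac{\tilde P(Y^m\mid\mathbf X^m)}{P^*(Y^m\mid\mathbf X^m)},\qquad L_0=\ell(\tilde M)+\ln\frac1{\delta_1},\qquad\Gamma=(k^2KL)^{1/4},$$

and $d=d(\tilde P,P^*)$. We use two lemmas. The first is a standard Bernstein-type estimate, and it is the only place where the value of $\gamma$ enters.

**Lemma 5.** *With probability at least $1-\delta_2/2$,*

$$U\ge\left(1-\frac\eta4\right)md-\frac{8\ln\gamma}\eta\ln\frac2{\delta_2}.$$

*Moreover, $\mathrm{Var}(U)\le(2+\ln\gamma)md$.*

**Proof of Lemma 5.** Let $Z\le\ln\gamma$ be the log-likelihood ratio of one example, and let $\phi(x)=e^x-1-x$. Since $E[e^{-Z}]\le1$, we have $E[\phi(-Z)]\le d$.

Let $0<s\le1$. If $Z\le0$, the power series gives $\phi(-sZ)\le s^2\phi(-Z)$ and $Z^2\le2\phi(-Z)$. If $Z\ge0$, then $\phi(-sZ)\le s^2Z^2/2$, and $e^{-Z}\ge(2-Z)/(2+Z)$ gives $Z^2\le(2+Z)\phi(-Z)$. Hence

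$$E[Z^2]\le(2+\ln\gamma)d,\qquad E[\phi(-sZ)]\le\tfrac12s^2(2+\ln\gamma)d.$$

With $s=\eta/(4+2\ln\gamma)$ we obtain $E[e^{-sU}]\le e^{-s(1-\eta/4)md}$. Apply Markov's inequality, and note that $1/s\le8(\ln\gamma)/\eta$. □

**Lemma 6.** *There is an absolute constant $C_1$ such that*

$$\Pr[\text{the output is }+1\text{ and }U\ge L_0+C_1\Gamma]\le5e^{-L}\le\delta_2/2.$$

**Proof of Lemma 6.** We use the notation of Section 3 for the model $\tilde M$, and let $\theta_j$ be the parameters of $\tilde P$. For $i\in T_j$, put

$$\rho_i(y)=\frac{p_i(y)}{\bar p_j(y)},\qquad v_i=\frac12\sum_y\theta_j(y)\left(\sqrt{\rho_i(y)}-1\right)^2,\qquad a_j=\min\{1,\sqrt{m_j}\,h(\theta_j,\bar p_j)\}.$$

Define

$$\Lambda=\ln\frac{\bar P}{P^*},\qquad V=\sum_iv_i,\qquad A=\sum_ja_j,\qquad B=\sum_{j:m_j\ge2}a_j^2.$$

The quantities $V$, $A$ and $B$ depend only on $\mathbf X^m$. We need three sublemmas. The first handles the variation of $P^*$ inside the cells.

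**Sublemma 7.** *With probability at least $1-e^{-L}$,*

$$\Lambda\ge2V-2L.\tag{4}$$

*Also, $h(\theta_j,p_i)\le a_j+\sqrt{v_i}$ for every $i\in T_j$.*

**Proof.** Let $e_i=\sum_y\theta_j(y)(\rho_i(y)-1)$. The definition of $\bar p_j$ gives $\sum_{i\in T_j}e_i=0$. From the identity $\sqrt\rho=1+\frac12(\rho-1)-\frac12(\sqrt\rho-1)^2$ we get

$$E[e^{-\Lambda/2}\mid\mathbf X^m]=\prod_i\left(1+\frac{e_i}2-v_i\right)\le e^{-V}.$$

Markov's inequality yields (4). Next,

$$\sqrt{p_i(y)}-\sqrt{\theta_j(y)}=\sqrt{\rho_i(y)}\left(\sqrt{\bar p_j(y)}-\sqrt{\theta_j(y)}\right)+\sqrt{\theta_j(y)}\left(\sqrt{\rho_i(y)}-1\right).$$

Since $\rho_i(y)\le m_j$, the triangle inequality gives $h(\theta_j,p_i)\le\sqrt{m_j}\,h(\theta_j,\bar p_j)+\sqrt{v_i}$. The second claim follows because $h\le1$. □

**Sublemma 8.** *Let $c_0=10^{-6}$ and fix $0<t\le1/2$. With probability at least $1-e^{-L}$,*

$$\ln(W_t^{\rm agr}/\bar P)\ge c_0tB-Kt^2-L.\tag{5}$$

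**Proof.** Condition on $\mathbf X^m$ and fix a cell with $m_j\ge2$. Take $y,p,s$ from the definition of the agreement code, and put $\theta=\theta_j(y)$. Let $f(x)=\Pr[\mathrm{Bin}(s,x)>sp]$, so that $f_j=f(p)$. Put

$$\Delta=f(\theta)-f(p),\qquad\sigma=\sqrt{\max\{1,sp\}}.$$

We first show that

$$|\Delta|\ge\tfrac1{54}\min\{1,\ s|\theta-p|/\sigma\}.\tag{6}$$

Let $u=\lfloor sp\rfloor$ and $b(x)=\binom{s-1}ux^u(1-x)^{s-1-u}$. Then $f'(x)=s\,b(x)$. By Chebyshev's inequality, $\mathrm{Bin}(s-1,p)$ puts mass at least $3/4$ on at most $5\sigma$ integers. Since $u$ is a mode of this distribution, $b(p)\ge3/(20\sigma)$.

Let $|x|\le\sigma/(4s)$ and $p+x\in[0,1]$. If $u=0$, then $\sigma=1$ and $b(p+x)/b(p)\ge(1-\frac1{2s})^{s-1}\ge1/2$. If $u\ge1$, then $|x|\le p/4$ and $x^2\le p/(16s)$. Using $|u-(s-1)p|\le1$, and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we find

$$\ln\frac{b(p+x)}{b(p)}\ge x\,\frac{u-(s-1)p}{p(1-p)}-x^2\left(\frac sp+4s\right)\ge-\frac12-\frac3{16}>-\ln2.$$

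Thus $f'\ge3s/(40\sigma)$ within distance $\sigma/(4s)$ of $p$. Since $f$ is increasing, (6) follows.

Put $\zeta=\min\{1,\ s^2(\theta-p)^2/(sp+t)\}$. Since $f_j\le\min\{1,sp\}$, we have $f_j+t\le2$ and $\sigma^2(f_j+t)\le2(sp+t)$. By (6),

$$E[F_j]=\frac{t\Delta^2}{f_j+t}\ge\frac{t\zeta}{5832}.$$

Since $p\le1/2$ and $m_j\le3s$,

$$m_jh(\theta,p)^2\le\frac{3s}2(\theta-p)^2\left(\frac1{\theta+p}+\frac1{2-\theta-p}\right)\le\frac{6s(\theta-p)^2}{\theta+p}.$$

If $s(\theta+p)<t$, this is at most $6t$. Otherwise $s(\theta+p)\ge(sp+t)/2$, and it is at most $12s^2(\theta-p)^2/(sp+t)$. In both cases $a_j^2\le12\zeta+6t$. Therefore

$$E[F_j]/12\ge c_0t(a_j^2-6t).$$

Furthermore, $E[(I_j-f_j)^2]=f_j(1-f_j)+\Delta(1-2f_j)\le f_j+|\Delta|$. This gives $E[F_j^2]\le2t^2+2E[F_j]$. Since $(1+x)^{-1}\le1-x+\frac43x^2$ for $|x|\le1/4$,

$$E\left[(1+F_j/4)^{-1}\right]\le1-\frac{E[F_j]}{12}+\frac{t^2}6\le\exp(-c_0ta_j^2+t^2).$$

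Multiplying over the cells and applying Markov's inequality gives (5). □

The third sublemma shows that cells visited only once cannot contribute much more to $A$ than the other cells reveal.

**Sublemma 9.** *If $m\ge2$, then with probability at least $1-2e^{-L}$,*

$$A\le13\sqrt{k(B+V+L)}+L.\tag{7}$$

**Proof.** In this proof $j$ ranges over all cells of positive probability. Generate $\mathbf X^m$ by drawing an infinite independent sequence from each $Q(\cdot\mid S_j)$, then drawing $m$ cell indices, and using each sequence in order. Condition on the sequences. The vector $(m_j)$ is still multinomial.

Let $h_j=h(\theta_j,P^*(1\mid\mathbf x_j))$, where $\mathbf x_j$ is the first element of the $j$th sequence. Put

$$A'=\sum_jh_j\mathbf 1[m_j\ge1],\qquad B'=\sum_jh_j^2\,\mathbf 1[m_j\ge2].$$

If $m_j=1$, then $a_j=h_j$. Hence $A\le A'+\sqrt{kB}$ by the Cauchy-Schwarz inequality. Sublemma 7 gives $B'\le2B+2V$.

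Let $\beta_j$ be the probability that $S_j$ contains at least one of the first $\lfloor m/2\rfloor$ instances. Then $\Pr[m_j\ge1]\le3\beta_j$ and $\Pr[m_j\ge2]\ge\beta_j^2$. It follows that $E[A']\le3\sqrt{kE[B']}$.

Multinomial counts are negatively associated (Joag-Dev & Proschan, 1983). In particular, $E[\prod_j\varphi_j(m_j)]\le\prod_jE[\varphi_j(m_j)]$ for nonnegative functions $\varphi_j$ that are all nondecreasing or all nonincreasing. Since $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$, we obtain

$$E[e^{A'}]\le e^{2E[A']},\qquad E[e^{-B'}]\le e^{-E[B']/2}.$$

So with probability at least $1-2e^{-L}$, both $A'\le2E[A']+L$ and $E[B']\le2B'+2L$ hold. On this event $A'\le6\sqrt{k(4B+4V+2L)}+L$, which proves (7). □

We return to Lemma 6. Put $G_j=m_j\mathrm{kl}(\hat p_j,\theta_j)$. Let $\hat P$ be the maximum of the likelihood over all parameters of $\tilde M$. Then $\sum_jm_j\mathrm{kl}(\hat p_j,\bar p_j)=\ln(\hat P/\bar P)=\sum_jG_j+U-\Lambda$. Consequently,

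$$\ln\frac{W_t^{\rm til}}{P^*}=(1-t)\Lambda+tU+\sum_j\big(tG_j-\ln z_j(t)\big).\tag{8}$$

If the output is $+1$, then

$$\ln(W/P^*)<L_0+2r\quad\text{for all }r\ge1\text{ and }W\in\mathcal W(\tilde M,r).\tag{9}$$

*Case 1: $L\ge K$.* Take $r=\lceil\ln(2L/K)\rceil$ and $t=1-e^{-r}$. Then $1-t\le K/(2L)$, and so $1/t\le1+K/L\le2$. Assume (4). By (8), part 1 of Lemma 2, and $G_j\ge0$,

$$\ln(W_t^{\rm til}/P^*)\ge tU-K(r+2).$$

Hence (9) implies $tU<L_0+5Kr$. As $L_0\le L$, this gives $U<L_0+11Kr$. Since $r\le4(L/K)^{1/4}$, we conclude that $U<L_0+44\Gamma$.

*Case 2: $L<K$.* Here $m>L>2$. Take $r=\lceil L\rceil$ and $t=t_r$. Then

$$L_0+2r\le5L,\qquad Kt^2\le L/2,\qquad L/t\le2\sqrt{KL}.$$

By part 2 of Lemma 2, applied conditionally on $\mathbf X^m$, we have with probability at least $1-e^{-L}$

$$t\sum_jG_j\ge t\sum_jg_{m_j}(\theta_j)-2Kt^2-L.$$

Assume this inequality together with (4), (5) and (7). The total exceptional probability is at most $5e^{-L}$.

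Lemma 2 also gives $\ln z_j(t)\le tg_{m_j}(\bar p_j)+4t^2\le tg_{m_j}(\theta_j)+7ta_j+4t^2$. Substituting in (8), and separately adding (4) and (5), we obtain

$$\ln\frac{W_t^{\rm til}}{P^*}\ge t(U-7A)-6L,\qquad\ln\frac{W_t^{\rm agr}}{P^*}\ge c_0t(B+V)-4L.$$

Hence (9) implies

$$U<7A+22\sqrt{KL},\qquad B+V<\frac{18}{c_0}\sqrt{KL}.$$

Now $L\le\sqrt{KL}\le\Gamma$ and $k\sqrt{KL}=\Gamma^2$. Thus (7) gives $U<C_1\Gamma$ with $C_1=91\sqrt{1+18/c_0}+29$. This constant also covers Case 1, and Lemma 6 is proved. □

It remains to combine the two lemmas. Let $C=2C_1^{4/3}$ and $\Psi=\Psi(k,L)$. Condition (3) gives $m\ge\Psi$. It follows that $\Gamma\le\varepsilon\Psi^{3/4}m^{1/4}$: use $K\le k$ if the first entry attains the minimum in (2), and $K\le m$ otherwise. By the weighted arithmetic-geometric mean inequality,

$$C_1\Gamma\le\frac\eta4m\varepsilon+\frac C{2\eta}\varepsilon\Psi.$$

Multiplying (3) by $(1-\eta/2)\varepsilon$ gives

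$$\left(1-\frac\eta2\right)m\varepsilon\ge L_0+\frac C{2\eta}\left(\ln\gamma\,\ln\frac2{\delta_2}+\varepsilon\Psi\right).$$

Since $C/2\ge8$, Lemma 5 now shows that $U\ge L_0+C_1\Gamma$ with probability at least $1-\delta_2/2$. By Lemma 6, the Type 2 error probability is at most $\delta_2$. The last assertion of (A) is the case $\eta=1$. □

**Proof of (B).** Use $\ell(M)=\ln|\mathcal M|$. Put $L=\ln\frac{10|\mathcal M|}{\delta_1\delta_2}$ and $\varphi(x)=x/\varepsilon+\Psi(\mu,x)$. Given $m$ and $\varepsilon$, solve

$$2C\varphi\big(\ln(10|\mathcal M|)+2\lambda\big)=m$$

for $\lambda$. If $\lambda>0$, run the algorithm with level $e^{-\lambda}$. Otherwise output $+1$.

Suppose $m\ge4C\Phi(\mu,L)$. The function $\varphi$ is increasing and $\varphi(2L)\le2\varphi(L)$, so $\lambda\ge\ln\frac1{\delta_1\delta_2}$. The Type 1 error probability is therefore at most $\delta_1$.

At level $e^{-\lambda}$, the quantity called $L$ in (A) equals $L'=\ln(10|\mathcal M|)+\lambda+\ln(1/\delta_2)$, which is at most $\ln(10|\mathcal M|)+2\lambda$. Hence $C\Phi(\mu,L')\le m/2+m/4$, and (A) bounds the Type 2 error probability by $\delta_2$. □

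For the hypothesis-dependent bound (3), the algorithm is given $\delta_1$ instead of $\varepsilon$. If only $\varepsilon$ is given, one may use the level $e^{-m\varepsilon/(4C)}$. Since $\Psi(k,L)\le(k+L)/\varepsilon$, this gives the hypothesis-dependent bound $O\big((\ln\frac1{\delta_1}+\ln\gamma\ln\frac2{\delta_2}+k+\ell(\tilde M))/\varepsilon\big)$.

**Corollary 10.** *Let $\mathcal X=\{0,1\}^n$ with $n\ge2$, and allow all parameter values in $[0,1]$.*

1. *For stochastic decision lists with at most $s$ literals per term, $s$ fixed, $m_0=O\big(1+(n^s\ln n+\ln\frac1{\delta_1}+\ln\gamma\ln\frac2{\delta_2})/\varepsilon\big)$.*
2. *For rules that depend on an unknown set of $s$ attributes, with $\varepsilon,\delta_1,\delta_2,\gamma$ fixed, $m_0=O\big(s\ln n+2^{2s/3}(s\ln n)^{1/3}\big)$.*

**Proof.** Apply (B). For the first class, $\mu=O(n^s)$ and $\ln|\mathcal M|=O(n^s\ln n)$. For the second, $\mu=2^s$ and $|\mathcal M|\le n^s$. □

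### 4.2. Comparison with discrimination by the two-part code

The algorithm of (Yamanishi, 1995) charges at least $\frac k2\ln(32m)$ for the parameters of a $k$-cell model. For a class with one model, it can therefore reject only if $\ln(\hat P/P^*)\ge\frac k2\ln(32m)$. This makes the third term of (1) unavoidable for that algorithm.

**Proposition 11.** *Let $\mathcal C$ consist of all rules on one partition with $k$ cells. Let $\varepsilon\le1/16$ and $\delta_2\le1/4$. If the two-part algorithm succeeds at sample size $m$, then $m\ge\frac k{16\varepsilon}\ln\frac{ek}{16\varepsilon}$.*

**Proof.** Take $P^*(1\mid\cdot)=1/2$ and $\tilde P(1\mid\cdot)=1/2+\sqrt\varepsilon$, so that $2\varepsilon\le d(\tilde P,P^*)\le4\varepsilon$. The variable $\ln(\hat P/P^*)=U+\sum_jG_j$ is nonnegative. By Lemma 2, its mean is at most $4m\varepsilon+k$. Markov's inequality gives $\frac38k\ln(32m)\le4m\varepsilon+k$, and hence $m\ge\frac k{16\varepsilon}\ln(em)$. In particular $m\ge k/(16\varepsilon)$, and substituting this in the logarithm proves the claim. □

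## 5. Sample complexity bounds for PAD-learning: Lower bounds

Let $\mathcal X=\{1,\dots,k\}^n$. A *stochastic decision stump* is a rule that depends on a single attribute $x_i$. Let $\mathcal C_{ST}$ be the class of stumps with parameters in $[1/\gamma,1-1/\gamma]$. It has $n$ models, each with $k$ cells.

**Theorem 12.** *There is an absolute constant $c>0$ with the following property. Let $k\ge2$, $n\ge1$, $\gamma\ge4$, $0<\varepsilon\le1/16$ and $0<\delta_1,\delta_2\le1/4$. Suppose that an algorithm, possibly randomized and given all these parameters, succeeds for $\mathcal C_{ST}$ at sample size $m$. Then:*

(A) *Optimality of the Order. With $L=\ln\frac{10n}{\delta_1\delta_2}$, we have $m\ge c\,\Phi(k,L)$.*

(B) *Optimality of the Leading Coefficient. We have $m\varepsilon\ge\ln(n/\delta_1)-7\sqrt{\ln(n/\delta_1)}$.*

Thus $m_0=\Theta(\Phi(k,L))$ for this class. Moreover, for fixed $k,\gamma,\delta_2$, part (B) and (3) give $m_0=(1+o(1))\varepsilon^{-1}\ln(n/\delta_1)$ as $n/\delta_1\to\infty$.

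The original model requires the Type 1 bound only when some member of the class is at distance more than $\varepsilon$ from $P^*$. The theorem holds under that convention too, since the constant rule $3/4$ is at distance more than $1/8$ from each null rule used below.

**Proof of (A).** We use the following form of the second moment method.

**Lemma 13.** *Let $\mathbb P_0,\dots,\mathbb P_n$ be distributions of the test sequence. Suppose that the ratios $R_i=d\mathbb P_i/d\mathbb P_0$ are positive, and are identically distributed and pairwise uncorrelated under $\mathbb P_0$. Suppose that an algorithm rejects with probability at most $\delta_1$ under $\mathbb P_0$, and accepts with probability at most $4\delta_2/3$ under each other $\mathbb P_i$. Then*

$$\chi:=\max\{E_0[R_1^2],E_0[R_1^{-1}]\}-1\ge e^{L/2}/33.$$

**Proof of Lemma 13.** Let $\phi$ be the probability of rejection given the data, and let $\bar R=\frac1n\sum_iR_i$. For each $i\ge1$ we have $E_i[\phi]-E_0[\phi]\ge1/3$. The Cauchy-Schwarz inequality gives

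$$\tfrac13\le E_0[(\bar R-1)\phi]\le\sqrt{\delta_1\chi/n},\qquad\tfrac13\le E_1[(R_1^{-1}-1)(1-\phi)]\le\sqrt{4\delta_2\chi/3}.$$

Multiplying these inequalities proves the lemma. □

We treat the three terms of $\Phi$ in turn. We will use the inequality $\ln(1+e^x/D)\ge x/D$ for $D\ge1$, which follows from concavity of the logarithm.

*First term.* Let $P^*\equiv1/2$ and let $Q$ be uniform on $\{1,2\}^n$. Let $\mathbb P_0$ be the null distribution, and let $\mathbb P_i$ correspond to $\tilde P(1\mid\mathbf x)=(1+\beta(-1)^{x_i})/2$ with $\beta=2\sqrt\varepsilon$. This rule is at distance at least $2\varepsilon$ from $P^*$.

Under $\mathbb P_0$, the $R_i$ are independent, and each is a product of $m$ factors $1\pm\beta$ with independent fair signs. So $1+\chi=(1-\beta^2)^{-m}\le e^{6m\varepsilon}$. Lemma 13 yields

$$m\ge L/(400\varepsilon).\tag{10}$$

*Second term.* Let $P^*(1\mid\cdot)=1/\gamma$. Let $\tilde P(1\mid\mathbf x)$ equal $1-1/\gamma$ if $x_1=1$, and $1/\gamma$ otherwise. Choose $Q$ with $Q(x_1=1)=q:=4\varepsilon/\ln\gamma\le1/4$. The distance is $q(1-2/\gamma)\ln(\gamma-1)>\varepsilon$.

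Given that no instance has $x_1=1$, the data have the null distribution for $Q(\cdot\mid x_1\ne1)$. Hence $\delta_2\ge\frac34(1-q)^m\ge\frac34e^{-2qm}$, and

$$m\ge\frac{\ln\gamma}{16\varepsilon}\ln\frac2{\delta_2}.\tag{11}$$

*Third term.* We show that $m=\Omega(\Psi(k,L))$. If $k<300L$, this follows from (10), so assume $k\ge300L$. By (10), $m\ge L/25$. Replacing $m$ with $1250m$ changes only the constant, so we may assume $m\ge50L$. Put

$$b=\left\lfloor\frac{k-1}2\right\rfloor\ge\frac k3,\qquad\kappa=\min\left\{\frac b2,m\right\}\ge50L,\qquad\alpha=\frac\kappa b,\qquad\lambda=\frac{256m\varepsilon}b,$$

$$J=\frac{b\lambda^4}\alpha=\frac{(256m\varepsilon)^4}{b^2\kappa}.$$

It suffices to prove $J>L/4000$. This gives $(m\varepsilon)^4=\Omega(k^2\min\{k,m\}L)$, and hence $m=\Omega(\Psi(k,L))$. Suppose instead that $J\le L/4000$. Then $(\lambda^2/\alpha)^2=J/\kappa\le1/36$, so $\lambda^2\le\alpha/6<1$.

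We first construct a random distribution for one attribute. Group its values into pairs $\{2u-1,2u\}$, $u=1,\dots,b$. Independently, make each pair *heavy*, with weight $w_u=1$, with probability $\alpha$. Otherwise make it *light*, with weight $w_u=\lambda$. Give the value $k$ the weight $w_0=2m$. Let $q_w$ be the distribution obtained by splitting each pair's weight equally and normalizing.

Let $\mathcal B$ be the event that more than $3\kappa/2$ pairs are heavy. Chernoff's bound gives $\Pr[\mathcal B]\le e^{-\kappa/12}\le e^{-4L}$. Outside $\mathcal B$, the light pairs have total weight at least $b\lambda/4=64m\varepsilon$, and the remaining weight is at most $3.5m$. The light pairs then have $q_w$-probability greater than $8\varepsilon$.

Given $w$, let $N_0,\dots,N_b$ be independent Poisson variables with means $w_0,\dots,w_b$, and let $N$ be their sum. For $u\ge1$, let $\omega(z)$ be the probability that pair $u$ is light given $N_u=z$. For $z\ge2$, Bayes' formula gives

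$$\omega(z)\le\frac{e\lambda^2}\alpha<\frac12,\qquad\Pr[N_u=z]=\frac{\alpha}{e\,z!\,(1-\omega(z))}\le\frac{2\alpha}{e\,z!}.$$

Define $\psi(0)=\psi(1)=1$, and $\psi(z)=1+2\omega(z)^2(5/4)^z$ for $z\ge2$. Then

$$E[\psi(N_u)]-1\le\frac{4e\lambda^4}\alpha\sum_{z\ge2}\frac{(5/4)^z}{z!}\le\frac{14\lambda^4}\alpha.$$

So the nonnegative variable $\Xi=\prod_{u=1}^b\psi(N_u)-1$ has mean at most $e^{14J}-1$.

Chebyshev's inequality for $N_0$ gives $\Pr[N<m]\le2/m<1/4$. Apply Markov's inequality to $\Pr[\mathcal B\mid N]$ and to $E[\Xi\mid N]$. It follows that there is an integer $m'\ge m$ with

$$\Pr[\mathcal B\mid N=m']\le4e^{-4L}\le\delta_2/3,\qquad E[\Xi\mid N=m']\le4(e^{14J}-1).\tag{12}$$

Let $\Pi$ be the distribution of $w$ given $N=m'$. Draw $w$ from $\Pi$, and then draw $m'$ values from $q_w$. The weights and the resulting counts have the same joint distribution as $(w,N_0,\dots,N_b)$ given $N=m'$. In particular, given the observed values, the pairs are independently light with probabilities $\omega(N_u)$.

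We now define distributions on test sequences of length $m'$. Draw $w^1,\dots,w^n$ independently from $\Pi$, and let $Q=\prod_iq_{w^i}$. Under $\mathbb P_0$, the labels follow $P^*\equiv1/2$. Under $\mathbb P_i$, draw independent fair signs $\sigma_u$ and use the stump

$$\tilde P(1\mid\mathbf x)=\begin{cases}\frac12+\frac14\sigma_u(-1)^{x_i}&\text{if $x_i$ belongs to a pair $u$ that is light in $w^i$,}\\[2pt]\frac12&\text{otherwise.}\end{cases}$$

Since $\mathrm{kl}(3/4,1/2)>1/8$, this stump is at distance more than $\varepsilon$ from $P^*$ unless $\mathcal B$ occurs for $w^i$. By (12), the given algorithm, applied to the first $m$ examples, meets the error conditions of Lemma 13.

The instances have the same distribution under all the $\mathbb P_i$. Averaging over the weights and signs given the instances yields $R_i=\prod_{u=1}^br_{iu}$, where

$$r_{iu}=1-\omega(z)+\frac{\omega(z)}2\left[\prod\left(1+\frac\xi2\right)+\prod\left(1-\frac\xi2\right)\right].$$

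Here the products run over the $z$ examples whose $i$th attribute lies in pair $u$, and $\xi=(2Y-1)(-1)^{x_i}$.

Under $\mathbb P_0$, condition on the labels and on the pair, if any, that contains each attribute value. The signs $\xi$ are then independent and fair across examples and attributes. The $r_{iu}$ are therefore conditionally independent with mean 1, and so the $R_i$ are pairwise uncorrelated.

If $z\le1$, then $r_{iu}=1$. If $z\ge2$, then $r_{iu}\ge1/2$, and its conditional variance is at most $\omega(z)^2(5/4)^z$. Using $1/r=2-r+(r-1)^2/r$, we see that both $r_{iu}^2$ and $1/r_{iu}$ have conditional mean at most $\psi(z)$. By (12), $\chi\le4(e^{14J}-1)$.

Lemma 13 now gives $14J\ge\ln(1+e^{L/2}/132)\ge L/264$. This contradicts $J\le L/4000$. Together with (10) and (11), it proves (A). □

**Proof of (B).** Use the construction for the first term, with any $0<\beta\le1/2$ for which $d=\mathrm{kl}(\frac{1+\beta}2,\frac12)>\varepsilon$. Put $\tau=n/(16\delta_1)$. Under $\mathbb P_0$, the variables $R_i'=R_i\mathbf 1[R_i\le\tau]$ are independent, with mean at most 1 and variance at most $\tau$. With $\phi$ as in Lemma 13,

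$$\frac34\le E_0\Big[\phi\cdot\frac1n\sum_iR_i'\Big]+\mathbb P_1[R_1>\tau]\le\delta_1+\sqrt{\frac{\delta_1\tau}n}+\mathbb P_1[R_1>\tau].$$

Thus $\mathbb P_1[R_1>\tau]\ge1/4$. Under $\mathbb P_1$, the variable $\ln R_1$ has mean $md$. By Lemma 5 with $\gamma=2$, its variance is at most $3md$. Chebyshev's inequality gives $\ln\tau\le md+4\sqrt{md}$.

Let $d$ decrease to $\varepsilon$, and put $x=\ln(n/\delta_1)>1$. If $m\varepsilon\le x$, we get $m\varepsilon\ge x-\ln16-4\sqrt x\ge x-7\sqrt x$. If $m\varepsilon>x$, there is nothing to prove. □

## 6. Conclusion

In the parameter range of Theorem 12, the worst-case test sample complexity over classes with $n$ models of at most $k$ cells is $\Theta(\Phi(k,\ln\frac{10n}{\delta_1\delta_2}))$. The MDL principle attains this rate when its codes are centered at the null rule. No lower bound on the probabilities of $\tilde P$ is needed, and the lower bound on those of $P^*$ affects only the cost of Type 2 confidence.

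Three questions are not settled here.

1) *What is the test sample complexity of each individual class?* Theorem 12 shows that no better bound is possible in terms of $k$ and $|\mathcal M|$. Classes whose partitions overlap heavily may need fewer examples.

2) *When can the optimal rate be reached without enumerating the models?* Our running time is polynomial in $|\mathcal M|$, which is too large for decision lists.

3) *What is the best constant in front of $\Psi$?* The constants in our proofs are large, and we have not optimized them.
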